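# Sharp Screening Exponents for Profile Forward Selection under the Marginality Principle in Partially Linear Models with Interaction Terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm iPFSM performs forward selection in a partially linear model and admits an interaction only after both of its parents. Xia and Yan stated that it is screening consistent when $\xi+6\xi_0+12\xi_{\min}<1/2$. Here $\log p\lesssim n^{\xi}$, the number of active terms is $d_0\lesssim n^{\xi_0}$, and the smallest active coefficient is $\theta_{\min}\gtrsim n^{-\xi_{\min}}$. We assume strong heredity, exponential-type marginal tails, Lipschitz conditional means with local smoothing weights, and a well-conditioned profiled covariance matrix in which main effects and products are uncorrelated. Under these conditions the unchanged algorithm is screening consistent when
$$\max\{\xi,\,2\min(\xi_0,\xi_{\min})\}+2\xi_{\min}<1,$$
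and it needs $O(\min\{d_0^2,\theta_{\min}^{-2}\})$ steps. Both bounds are sharp in the worst case. The quadratic number of steps occurs for a Gaussian design. When the inequality is strictly reversed, there are admissible models on which iPFSM still misses an active term after $n^{1-\kappa}$ steps, for every $\kappa>0$. The two-stage algorithm iPFST, with a threshold stopping rule, has a strictly larger region of consistency. We also show that the uncorrelatedness condition, absent from the earlier statement, cannot be omitted.

**Keywords:** Profile Forward Selection, Marginality Principle, Strong Heredity, Screening Consistency, Selection Bias

## 1. Introduction

With many covariates, examining every pairwise product is expensive. A common remedy is to examine a product only after its factors have been selected. We study the statistical cost of this rule in the model
$$Y=\sum_{j=1}^{p}\beta_jX_j+\sum_{1\le k\le l\le p}\gamma_{kl}X_kX_l+m(U)+\varepsilon,\qquad E(\varepsilon\mid X,U)=0. \tag{1}$$
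The function $m$ is unknown. We observe $n$ independent copies of $(Y,X,U)$, whose law may depend on $n$. The exponents $\xi,\xi_0,\xi_{\min}$ measure dimension, sparsity and signal strength as in the abstract.

For models without interactions, Wang [2] proved screening consistency of forward regression, and Liang, Wang and Tsai [3] extended it to partially linear models by profiling. Li, Jia and Song [4] recently allowed measurement error. With bandwidth $n^{-\alpha}$, their conditions include $\alpha+\xi+2\xi_0+4\xi_{\min}<1$. In linear models, Zhang [5] and Kozbur [6] showed that $O(d_0)$ greedy steps give accurate estimates under sparse eigenvalue conditions. Their error rate $\sqrt{d_0\log p/n}$ yields screening when $\xi+\xi_0+2\xi_{\min}<1$.

For models with interactions, Hao and Zhang [7] introduced the forward procedures iFORT and iFORM. They also identified uncorrelatedness of main effects and products as a condition that justifies selecting parents first [7, 8]. Hao, Feng and Zhang [9] developed penalized counterparts. Zhang [10] gave an $L_0$ method that scans all pairs and is consistent for $\xi<1/2$. Xia and Yan [1] introduced the profiled algorithms iPFST and iPFSM for (1). Their Theorem 3 states that iPFSM contains all active terms after $O(n^{2\xi_0+4\xi_{\min}})$ steps if
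$$\xi+6\xi_0+12\xi_{\min}<\tfrac12. \tag{2}$$

To our knowledge, the actual range of validity of iPFSM has not been determined. Under conditions (A1)–(A5) below, we show that apart from boundary cases it is
$$\max\{\xi,\,2\min(\xi_0,\xi_{\min})\}+2\xi_{\min}<1. \tag{3}$$
Condition (2) forces $\xi<1/2$, $\xi_0<1/12$ and $\xi_{\min}<1/24$. Condition (3) allows $\xi$ to approach $1$, or $\xi_{\min}$ to approach $1/2$. It places no restriction on $\xi_0$ when $\xi_{\min}<1/4$.

The theory of linear models does not predict this answer. While a weak parent waits to be selected, iPFSM can approximate its unavailable interaction by order $d_0^2$ inactive products, so the $O(d_0)$ step bound is false. Moreover, the noise decides which of these products enter, and the accumulated selection bias can cancel another active interaction. For example, at $(\xi,\xi_0,\xi_{\min})=(0.01,0.15,0.4)$ we have $\xi+\xi_0+2\xi_{\min}<1$ and iPFST succeeds, but iPFSM can fail.

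Section 2 describes the algorithms. Section 3 states the conditions and results. Section 4 constructs the extremal examples, and Section 5 contains the proofs.

## 2. Variable Selection Method

### 2.1. Profile Forward Selection (PFS)

Let $\mathcal P_1$ index the main effects, let $\mathcal P_2$ index the products, and put $\mathcal P=\mathcal P_1\cup\mathcal P_2$. Write $F_a$ for the term indexed by $a$, $\theta_a$ for its coefficient, and $F_0=Y$. Set
$$\mathcal T=\{a:\theta_a\ne0\},\quad \mathcal T_1=\mathcal T\cap\mathcal P_1,\quad d_0=|\mathcal T|,\quad s=|\mathcal T_1|,\quad \theta_{\min}=\min_{a\in\mathcal T}|\theta_a|.$$
With $G_a(U)=E(F_a\mid U)$ and $V_a=F_a-G_a(U)$, model (1) becomes $V_0=\sum_a\theta_aV_a+\varepsilon$. Let $\Sigma_{ab}=EV_aV_b$ and $\Sigma=(\Sigma_{ab})_{a,b\in\mathcal P}$. For $a\notin S$ define
$$c(a|S)=\Sigma_{a0}-\Sigma_{aS}\Sigma_{SS}^{-1}\Sigma_{S0},\quad v(a|S)=\Sigma_{aa}-\Sigma_{aS}\Sigma_{SS}^{-1}\Sigma_{Sa},\quad g(a|S)=\frac{|c(a|S)|}{\sqrt{v(a|S)}}. \tag{4}$$
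We call $g$ the score. Its square is the decrease in residual variance when $a$ is added to $S$.

We use the same symbol for a variable and its vector of observations. Given an $n\times n$ smoothing matrix $W$, put $\hat F_a=(I-W)F_a$ and $\hat\Sigma_{ab}=\hat F_a^T\hat F_b/n$. Define $\hat c,\hat v,\hat g$ from $\hat\Sigma$ by (4), with $\hat g=0$ if $\hat v=0$. A PFS step adds the candidate with the largest $\hat g$, which minimizes the residual sum of squares. Ties are resolved in a fixed order.

### 2.2. The Two-stage Algorithm (iPFST)

Step 1: Run PFS from the empty set with candidates $\mathcal P_1$.

Step 2: Keep the selected main effects and continue PFS, with their products as candidates.

### 2.3. The Algorithm Based on the Marginality Principle (iPFSM)

Step 1: Set $\mathcal S_0=\varnothing$.

Step 2: Obtain $\mathcal S_{t+1}$ from $\mathcal S_t$ by one PFS step, and repeat. The candidates are all unselected main effects and all unselected products whose parents belong to $\mathcal S_t$. The path stays constant once no candidate remains.

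## 3. Asymptotic Properties of Variable Selection

Constants do not depend on $n$. The letter $L$ denotes a factor $C(\log n)^C$ that may change between occurrences. "With high probability" (whp) means with probability tending to one. Fix $\xi>0$ and $\xi_0,\xi_{\min}\ge0$, and let $p\ge2$.

**(A1)** $E\exp(|V_a|/C)\le2$ for $a\in\mathcal P_1$, and $E\exp(|V_a|^{1/2}/C)\le2$ for $a\in\mathcal P_2\cup\{0\}$.

**(A2)** $U$ lies in a fixed bounded set, and the $G_a$, $a\in\mathcal P\cup\{0\}$, have a common Lipschitz constant. The matrix $W$ depends only on $U_1,\dots,U_n$, and its rows sum to one. Whp its absolute row and column sums are at most $C$ and, with $c_n=n^{-2/5}\log n$,
$$\max_{i,k}|W_{ik}|\le Cn^{-4/5},\qquad \max_i\sum_k|W_{ik}|\,1(|U_i-U_k|>c_n)\le Cc_n.$$

**(A3)** The eigenvalues of $\Sigma$ lie in a fixed interval $[\tau_0,\tau_1]\subset(0,\infty)$.

**(A4)** $\Sigma_{ab}=0$ for $a\in\mathcal P_1$ and $b\in\mathcal P_2$.

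**(A5)** $\gamma_{kl}\ne0$ implies $\beta_k\beta_l\ne0$. Also $\log p\le Cn^\xi$, $d_0\le Cn^{\xi_0}$ and $\theta_{\min}\ge n^{-\xi_{\min}}/C$.

Conditions (A1)–(A3) are versions of the tail, smoothing and eigenvalue conditions in [1], extended to the products. The errors need not be normal or homoscedastic. Condition (A4) is the profiled form of the condition in [7, 8]. It does not appear in [1], but Theorem 4(d) shows that it cannot be omitted.

Conditions (A3) and (A4) hold for the following Gaussian designs. Let $X=G(U)+Z$, where $EG(U)=0$, $Z$ is centered normal and independent of $U$, and the spectra of $\operatorname{Cov}Z$ and $\operatorname{Cov}X$ are bounded away from $0$ and $\infty$. For symmetric $A$, profiling $X^TAX$ gives $Z^TAZ-EZ^TAZ+2G(U)^TAZ$. This is uncorrelated with $Z$, and its variance is comparable to $\|A\|_F^2$.

Since $\tau_0\|\theta\|^2\le EV_0^2\le C$, we always have
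$$\|\theta\|\le C,\qquad d_0\le C\theta_{\min}^{-2}. \tag{5}$$

We first give the accuracy of the profiled scores.

**Theorem 1.** Assume (A1)–(A3). Let $\mathcal N\subset\mathcal P$ be nonrandom with $\log|\mathcal N|\le L$. Let $1\le D\le\sqrt n$ and $D\log p\le n^{1-\kappa}$ for some $\kappa>0$. With $\Delta=L\sqrt{(D+\log p)/n}$, whp every $S\subset\mathcal N$ with $|S|\le D$ satisfies
$$|\hat g(a|S)-g(a|S)|\le\Delta\quad(a\in\mathcal N\setminus S),\qquad \hat g(a|S)\le2g(a|S)+\Delta\quad(a\in\mathcal P_1\setminus\mathcal N).$$

Next we treat iPFST, which serves as a benchmark. The *threshold rule* stops a run of PFS when no candidate has $\hat g>\lambda_n:=n^{-\xi_{\min}}/\log n$.

**Theorem 2.** Assume (A1)–(A5) and
$$\max\{\xi,\min(\xi_0,2\xi_{\min})\}+2\xi_{\min}<1. \tag{6}$$
There is a constant $K$ such that whp the first stage of iPFST contains $\mathcal T_1$ within $Ks$ steps. If that stage is stopped by the threshold rule, then whp the second stage contains $\mathcal T$ within $Kd_0$ further steps.

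Our main results are the next two theorems.

**Theorem 3.** Assume (A1)–(A5) and (3). There is a constant $K$ such that the iPFSM path satisfies
$$P(\mathcal T\subset\mathcal S_t)\to1\qquad\text{for }t\ge K\min\{s^2,\theta_{\min}^{-2}\}.$$
In particular, $O(n^{2\min(\xi_0,\xi_{\min})})$ steps suffice.

**Theorem 4.** In each part below, the errors can be taken standard normal and independent of $(X,U)$.

(a) If (3) holds, there are Gaussian designs and coefficients satisfying (A1)–(A5) for which iPFSM whp needs at least $n^{2\min(\xi_0,\xi_{\min})}/C$ steps to contain $\mathcal T$.

(b) If $\xi_{\min}<1/2$ and $\min(\xi_0,\xi_{\min})+\xi_{\min}>1/2$, there are models satisfying (A1)–(A5) for which
$$P\big(\mathcal T\subset\mathcal S_{\lfloor n^{1-\kappa}\rfloor}\big)\to0\qquad\text{for every }\kappa>0. \tag{7}$$
On the same models, the conclusions of Theorem 2 hold for iPFST.

(c) Let $\xi+2\xi_{\min}>1$. For any procedure that returns at most $n$ terms, there are models satisfying (A1)–(A5) on which its probability of containing $\mathcal T$ tends to zero.

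(d) There are models satisfying (A1)–(A3) and (A5), with $\xi_0=\xi_{\min}=0$ and every $\xi>0$, for which (7) holds.

Parts (b) and (c) cover every triple for which (3) is strictly reversed. We make no claim when equality holds. The design in (b) is not Gaussian. After rescaling $Y$, the example in (d) satisfies the printed hypotheses of [1, Theorem 3], so that theorem needs an additional assumption.

Finally, screening can be turned into exact selection.

**Corollary 1.** Under the conditions of Theorem 3, stop iPFSM by the threshold rule, obtaining $\hat S$. Delete simultaneously all $a\in\hat S$ with $\hat g(a|\hat S\setminus\{a\})\le\lambda_n$. Whp the remaining set is $\mathcal T$. The same holds for iPFST under the conditions of Theorem 2, with both stages stopped by the rule.

## 4. Extremal Examples

**Example 1 (a quadratic number of steps).** Let $q,x_k,y_k$, $k\le M$, be independent standard normal variables, independent of $U$. The covariates are $X_k^\pm=y_k\pm2x_k$ and $H=q+M^{-1/2}\sum_kx_k$. The response is
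$$Y=\frac4M\sum_k(X_k^++X_k^-)+\frac1{2M}H+H^2+\varepsilon.$$

In this and the following examples, $U$ is uniform on $\{1,2,3\}$ and $W$ takes means within the three groups. Profiling then amounts to including the three group indicators in every regression.

In Examples 2 and 3, $p=\lceil\exp(\log^{20}n)\rceil$. The listed covariates, and their products, are called *informative*. All other covariates are independent standard normal *noise* covariates, independent of $Y$, $U$ and the informative covariates.

**Example 2 (cancellation by selection bias).** Fix $0<\mu<1/4$ and put $M=\lfloor n^\mu\rfloor$, $N=M^2$ and $\eta=n^{-1/4}$. Let $J_i=1(U\ne i)$, so that $J_1J_2J_3=0$. Let $x_k,y_k,z_k^+,z_k^-,b_l$ $(k,l\le M)$ and $q_1,\dots,q_4$ be independent, uniform on $[-\sqrt3,\sqrt3]$, and independent of $U$. For a small constant $\alpha>0$, take the covariates
$$A_k^1=J_1(x_k+\alpha y_k),\quad A_k^2=J_1(-x_k+\alpha y_k),\quad A_k^\pm=J_1(-x_k+2\alpha y_k)+J_2z_k^\pm,\quad B_l=\sqrt3J_3b_l.$$
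The *cell* $\nu=(k,l)$ consists of the four products $A_k^1B_l$, $A_k^2B_l$, $A_k^+B_l$, $A_k^-B_l$. It has the same span as
$$x_\nu=J_1x_kB_l,\qquad y_\nu=J_1y_kB_l,\qquad z_\nu^\pm=J_2z_k^\pm B_l.$$
These $4N$ variables are orthonormal. Put $\phi=M^{-1}\sum_\nu y_\nu$ and $\psi=M^{-1}\sum_\nu(z_\nu^++z_\nu^-)$, and add four covariates:
$$H_1=J_1q_1,\qquad H_2=H_1\phi+q_2,\qquad K_1=q_3,\qquad K_2=K_1\psi+q_4.$$
Then $H_1H_2=\phi+h$ and $K_1K_2=\psi+w$, where
$$h=(q_1^2-1)\phi+J_1q_1q_2,\qquad w=(q_3^2-1)\psi+q_3q_4.$$
The variables $h,w$ are orthogonal to each other and to all cells, and $Ew^2=13/5$. For a large constant $C_1$, set
$$Y=C_1\eta\sum_{\substack{X_j\text{ informative}\\X_j\ne H_1}}X_j+\alpha\eta H_1+\eta M\,H_1H_2+\theta_*K_1K_2+\varepsilon,\qquad \theta_*=\frac{5M}{18\sqrt{\pi n}}. \tag{8}$$
We will show that iPFSM visits all $N$ cells before it selects $H_1$. In each cell the noise chooses between $A_k^+B_l$ and $A_k^-B_l$, and these choices hide $K_1K_2$.

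**Example 3 (skewness).** Let $X_1$ be bounded, continuous, standardized and independent of $U$, with $EX_1^3\ne0$. Put $Y=X_1^2-1-(EX_1^3)X_1+\varepsilon$. This is a skewed version of Turlach's example [11]; see also [8].

## 5. Proof of Theorems

We begin with five lemmas. Write $\langle u,u'\rangle_n=u^Tu'/n$ with norm $\|\cdot\|_n$, and $\|u\|_{L^2}^2=Eu^2$.

**Lemma 1.** Let $(Z_a)_{a\in\mathcal A}$ have a second-moment matrix of bounded norm, with $\log|\mathcal A|\le L$ and $E\exp(|Z_a|^{1/2}/L)\le2$. Fix $2\le k\le n$. Whp all $|Z_{ia}|\le L$, and every principal submatrix of order at most $k$ of the sample second-moment matrix is within $L\sqrt{k/n}$ of its expectation in operator norm.

*Proof.* Truncation at a sufficiently large power of $\log n$ whp changes no observation, and it changes each second moment by at most $n^{-2}$. Rudelson and Vershynin [12, Lemma 3.5] proved that, for $x_1,\dots,x_n\in[-1,1]^d$ with $d\ge n$ and independent random signs $\epsilon_i$,
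$$E\max_{|B|\le k}\Big\|\sum_i\epsilon_ix_{iB}x_{iB}^T\Big\|\le C\sqrt k\,\log k\,\sqrt{\log d\,\log n}\ \max_{|B|\le k}\Big\|\sum_ix_{iB}x_{iB}^T\Big\|^{1/2}.$$
Apply this to the rescaled truncated observations, padded with zeros if necessary. By symmetrization, the expected maximal deviation $e$ satisfies $e\le L\sqrt{k/n}\,(e+C)^{1/2}$. Hence $e\le L\sqrt{k/n}$, and Markov's inequality completes the proof. ∎

The next lemma will confine the path to a small nonrandom set, so that no union bound over all products is needed. It uses polynomial approximation of an inverse matrix, as in Demko, Moss and Smith [13].

**Lemma 2.** Assume (A1), (A3) and $d_0\le n$. There is a nonrandom set $\mathcal N\supset\mathcal T$, containing all products of its main effects, such that $\log|\mathcal N|\le C\log^2n$ and $g(a|S)\le1/n$ whenever $|S|\le n$ and $a\notin\mathcal N\cup S$.

*Proof.* Join $a,b\in\mathcal P$ when $|\Sigma_{ab}|>n^{-4}$. Rows of $\Sigma$ have Euclidean norm at most $\tau_1$, so degrees are at most $\tau_1^2n^8$. Let $k=\lceil C\log n\rceil$. Take all vertices within distance $k+2$ of $\mathcal T$, and add the products of the main effects among them. This set $\mathcal N$ has the stated size.

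We have $c(a|S)=(\Sigma_{a\mathcal T}-\Sigma_{aS}\Sigma_{SS}^{-1}\Sigma_{S\mathcal T})\theta_{\mathcal T}$. On the index set $S\cup\mathcal T\cup\{a\}$, replace entries of modulus at most $n^{-4}$ by zero, obtaining $\Sigma'$. This changes the matrix, and hence by (5) the expression, by $O(n^{-3})$. Next replace $(\Sigma'_{SS})^{-1}$ by
$$(2\tau_1)^{-1}\sum_{j=0}^k\big(I-\Sigma'_{SS}/(2\tau_1)\big)^j.$$
For large $C$, this causes another error $O(n^{-3})$. What remains is a sum over walks of length at most $k+2$ from $a$ to $\mathcal T$, so it is zero. Finally, $v(a|S)\ge\tau_0$. ∎

Call a step that adds $a$ to $S$ *efficient for* $Q$ if $g(a|S)\ge\frac12\max_{b\in Q\setminus S}g(b|S)$. The next lemma adapts the one-step inequality of Das and Kempe [14] and the dyadic argument of Zhang [5].

**Lemma 3.** Assume (A3) and (A4), and put $c_0=\tau_0/\sqrt{\tau_1}$.

(i) If $Q\in\{\mathcal T_1,\mathcal T\}$ and $Q\not\subset S$, then $\max_{b\in Q\setminus S}g(b|S)\ge c_0\theta_{\min}$.

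(ii) There is a constant $K_0$ such that, from any starting set, steps efficient for $\mathcal T$ cover $\mathcal T$ within $K_0d_0$ steps. Steps efficient for $\mathcal T_1$ add at most $K_0s$ main effects until $\mathcal T_1$ is covered.

*Proof.* By (A4), the scores of main effects are those for regressing $\sum_j\beta_jV_j$ on $S\cap\mathcal P_1$. It therefore suffices to treat $\mathcal T$.

For $B=\mathcal T\setminus S$, the vector $(c(b|S))_{b\in B}$ is a Schur complement of $\Sigma$ applied to $\theta_B$. Such complements have spectrum in $[\tau_0,\tau_1]$. This proves (i).

Let $R(S)$ be the squared $L^2$ distance from $\sum_a\theta_aV_a$ to the span of $V_S$, and put $\varrho=\tau_1/\tau_0$. The same spectral bounds give, for any $B\subset\mathcal T$,
$$\tau_0\|\theta_{\mathcal T\setminus S}\|^2\le R(S)\le\tau_1\|\theta_{\mathcal T\setminus S}\|^2,\qquad R(S)-R(S\cup B)\le\varrho|B|\max_{b\in\mathcal T\setminus S}g(b|S)^2.$$
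Among the currently missing active terms, let $B_i$ consist of the $2^i-1$ with largest coefficients in modulus, or all of them if there are fewer. Let $e_i$ be the sum of the squared coefficients of the other missing terms.

Each efficient step multiplies $(R-\tau_1e_i)_+$ by at most $1-1/(4\varrho2^i)$. So $C2^i$ steps multiply it by at most $1/(8\varrho)$. Let $j\ge0$ be the least index with $e_{j+1}\le e_j/(4\varrho)$. Then $e_j>0$, and $e_i\le(4\varrho)^{j-i}e_j$ for $i\le j$. After blocks of $C2^i$ steps for $i=1,\dots,j+1$, or earlier coverage of $\mathcal T$,
$$R\le\tau_1\sum_{i=0}^{j+1}(8\varrho)^{i-j-1}e_i\le\tau_0e_j/2.$$
Thus at least $2^j$ missing terms have entered within $4C2^j$ steps. Repeating the argument proves (ii). ∎

The next lemma is the classical Rademacher–Menshov decomposition.

**Lemma 4.** Let $A$ be an upper triangular $N\times N$ block matrix. If each corner $(A_{ik})_{i\le j\le k}$, $j=1,\dots,N$, has norm at most $b$, then $\|A\|\le b(1+\lceil\log_2N\rceil)$. The transposed statement also holds.

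*Proof.* Repeatedly bisect the index interval. This writes $A$ as its diagonal plus $\lceil\log_2N\rceil$ matrices, each a direct sum of submatrices of corners. ∎

The last lemma shows that the path does not recover once the noise covariates dominate.

**Lemma 5.** Take $U,W,p$ and the noise covariates as in Examples 2 and 3. Assume (A1)–(A3), with at most $n$ informative covariates, all centered. Let $S^*$ be a set of at most $\sqrt n$ informative terms, determined by the data other than the noise covariates. Suppose that iPFSM visits $S^*$ whp, and let $r$ be the residual vector at $S^*$. Suppose that whp
$$\|r\|_n\ge\tfrac12,\qquad\|r\|_\infty\le\log^3n,\qquad\sqrt n\,|\langle F_a,r\rangle_n|\le\log^3n$$
for all informative candidates $a$. Suppose also that $n^{-1}\sum_iX_{ij}r_i^2=o_P(1)$ uniformly in $j\in S^*\cap\mathcal P_1$. Then, for each $\kappa>0$, whp the next $\lfloor n^{1-\kappa}\rfloor$ steps add only noise main effects.

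*Proof.* Take $\kappa<1/2$ and condition on the data other than the noise covariates. By (A1) and Bernstein's inequality, we may assume $\|X_j\|_\infty\le\log^2n$ and $|n^{-1/2}\sum_iX_{ij}|\le\log n$ for informative $j$.

Let $\mathcal H\subset\mathbb R^n$ be spanned by the group indicators and the columns in $S^*$. Put $\rho=r/\|r\|_n$ and $\mathcal E=(\mathcal H+\mathbb R\rho)^\perp$. Consider the auxiliary path that continues from $S^*$ with only noise main effects as candidates. Let $r_t$ be its residual, scaled so that $\|r_t\|_n=1$.

Lemma 1, applied to the $V_a$ and the indicators, shows that whp all $\hat v$ along this path lie in $[\tau_0/2,2\tau_1]$. The two paths therefore agree if, uniformly in $t\le n^{1-\kappa}$:

1. some noise main effect has $\sqrt n|\langle X_j,r_t\rangle_n|\ge\sqrt{\log p}$;
2. every candidate that is not a noise main effect has $\sqrt n|\langle F_a,r_t\rangle_n|=o(\sqrt{\log p})$.

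For the first claim, set aside a fraction $n^{-2}$ of the noise covariates. By exchangeability, the auxiliary path uses one of them with probability at most $1/n$. Otherwise it agrees with the path computed without them. That path is independent of the covariates set aside, whose statistics at each step are then independent standard normal. Whp their maximum exceeds $\sqrt{\log p}$ at every step.

For the second claim, note that whp all noise columns satisfy $\|X_j\|_n\le2$ and $|\langle X_j,\rho\rangle_n|\le2\sqrt{\log p/n}$. Fix $t$, and let $X',X''$ be the columns selected at two specified, possibly equal, steps up to $t$. The auxiliary path does not use the $\mathcal H$-components of the noise columns, so these remain independent Gaussian vectors. The joint law of $(X',X'',r_t)$ is also invariant under orthogonal transformations of $\mathcal E$.

Hence the $\mathcal E$-components of this triple can be represented as $\Gamma(\Gamma^T\Gamma)^{-1/2}\Omega^{1/2}$. Here $\Omega$ is their Gram matrix, and $\Gamma$ consists of three independent standard Gaussian vectors in $\mathcal E$. Except with exponentially small probability, $\Gamma^T\Gamma\succeq(n/2)I$. Thus $X',X'',r_t$ are linear combinations, with bounded coefficients, of $\rho$ and five independent standard Gaussian vectors in $\mathcal E$ or $\mathcal H$. The coefficient of $\rho$ in $X'$ and $X''$ is $O(\sqrt{\log p/n})$.

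A candidate in the second claim is an informative term, a product $X_jX'$ with $j\in S^*$, or a product $X'X''$. Expand its statistic in this representation and set aside the bounded coefficients. Every summand containing a Gaussian vector is a Gaussian polynomial of degree at most three.

Each such polynomial has standard deviation $O(\log^6n)$. For an informative candidate it is linear with bounded variance. For the other candidates, use Wick's formula, the bounds on $\|X_j\|_\infty$ and $\|\rho\|_\infty$, and the fact that entrywise products of orthogonal projections have norm at most one.

The only nonzero means have the form $n^{-1/2}\sum_iP_{ii}u_i$, where $P$ projects onto $\mathcal H$ or $\mathcal E$ and $u$ is $\rho$ or $X_j$. They are $O(\log^3n)$, because $\dim\mathcal H\le\sqrt n+3$, $\sum_i\rho_i=0$ and $|\sum_iX_{ij}|\le\sqrt n\log n$. Gaussian hypercontractivity gives $\|f\|_{L^q}\le(q-1)^{3/2}\|f\|_{L^2}$ for these polynomials. So each is at most $\log^9n=o(\sqrt{\log p})$ except with probability $o(n^{-3})$. This permits a union bound over steps and candidates.

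The summands with no Gaussian factor are, for the three kinds of candidate,
$$O(\log^3n),\qquad O\Big(\sqrt{\log p}\,\Big|n^{-1}\sum_iX_{ij}\rho_i^2\Big|\Big),\qquad O\big(n^{-1/2}\|\rho\|_\infty\log p\big).$$
All are $o(\sqrt{\log p})$. ∎

### Proof of Theorem 1

Put $\mathcal N_0=\mathcal N\cup\{0\}$. For a power $\ell$ of $\log n$, define
$$\bar V_a=V_a1(|V_a|\le\ell)-E\{V_a1(|V_a|\le\ell)\mid U\},\qquad e_a=V_a-\bar V_a.$$
By (A1) we can choose $\ell$ so that $Ee_a^2\le(n^2|\mathcal N_0|)^{-2}$ for all $a$. By the Cauchy–Schwarz and Jensen inequalities we can also ensure $E\exp(|e_a|/C')\le1+1/n$ for $a\in\mathcal P_1$, with a constant $C'$. Markov's inequality then gives, whp,
$$\max_{a\in\mathcal N_0}\|e_a\|_1\le1,\qquad\max_{a\in\mathcal P_1}\|e_a\|_1\le L\log p.$$
Moreover, $|E\bar V_a\bar V_b-\Sigma_{ab}|\le C/(n^2|\mathcal N_0|)$.

*The effect of smoothing.* Let $f_a=(I-W)G_a$ and $\tilde F_a=(I-W)\bar V_a+f_a$. Condition (A2) gives
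$$\|f_a\|_\infty\le Cc_n,\qquad\|\tilde F_a\|_\infty\le L,\qquad\|\hat F_a-\tilde F_a\|_1\le C\|e_a\|_1.$$
Consequently, for $b\in\mathcal N_0$,
$$|\hat F_a^T\hat F_b-\tilde F_a^T\tilde F_b|\le L(1+\|e_a\|_1),\qquad\|\hat F_a\|^2\ge\|\tilde F_a\|^2-L\|e_a\|_1.$$
With $A=W^TW-W-W^T$,
$$\tilde F_a^T\tilde F_b-\bar V_a^T\bar V_b=\bar V_a^TA\bar V_b+f_a^T(I-W)\bar V_b+f_b^T(I-W)\bar V_a+f_a^Tf_b. \tag{9}$$
By (A2), $\|A\|\le C$, and each of $\|A\|_F^2$, $\sum_i|A_{ii}|$ and $\|f_a\|^2$ is at most $Ln^{1/5}$.

The Hanson–Wright inequality [15] states that a vector $Z$ with independent centered coordinates bounded by $\ell$ satisfies
$$|Z^TAZ-EZ^TAZ|\le C\ell^2(\|A\|_F\sqrt x+\|A\|x)$$
with probability at least $1-2e^{-x}$. Conditionally on the $U_i$, apply it to $\bar V_a\pm\bar V_b$, and apply Hoeffding's inequality to the linear terms. This bounds (9) by $L(n^{1/5}+x)$ with probability at least $1-Ce^{-x}$.

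Put $\bar\Sigma_{ab}=\langle\bar V_a,\bar V_b\rangle_n$. A union bound now gives, whp,
$$|\hat\Sigma_{ab}-\bar\Sigma_{ab}|\le\begin{cases}Ln^{-4/5},&a,b\in\mathcal N_0,\\ L(n^{-4/5}+n^{-1}\log p),&a\in\mathcal P_1,\ b\in\mathcal N_0,\end{cases} \tag{10}$$
and $\hat\Sigma_{aa}\ge\bar\Sigma_{aa}-o(1)$ uniformly in $a\in\mathcal P_1$.

*Sampling error.* Let $B$ range over subsets of $\mathcal N_0$ of size at most $D+2$. Lemma 1, (10) and $D\le\sqrt n$ give
$$\max_B\|\hat\Sigma_{BB}-\Sigma_{BB}\|\le L\sqrt{D/n}. \tag{11}$$
For a unit vector $u$, the variable $\bar V_a\,u^T\bar V_B$ has variance at most $L$ and is bounded by $L\sqrt D$. Apply Bernstein's inequality over all $a\in\mathcal P_1$, all $B$, and a $1/2$-net of vectors $u$. The logarithm of their number is at most $L(D+\log p)$. Since $D(D+\log p)\le2n$, combining the result with (10) gives
$$\max_{a\in\mathcal P_1}\max_B\|\hat\Sigma_{aB}-\Sigma_{aB}\|\le L\sqrt{(D+\log p)/n}. \tag{12}$$
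Hoeffding's inequality also gives $\hat\Sigma_{aa}\ge\Sigma_{aa}-o(1)$ uniformly in $a\in\mathcal P_1$.

Insert these bounds in (4) and use (A3). For $a\in\mathcal N$, both $\hat c-c$ and $\hat v-v$ are $O(\Delta)$. For $a\in\mathcal P_1\setminus\mathcal N$, we have $\hat c-c=O(\Delta)$ and $\hat v\ge v/4$. Enlarging $L$ proves the theorem. ∎

### Proof of Theorems 2 and 3 and Corollary 1

By (5), Lemma 2 applies; let $\mathcal N$ be its set. Take $D=\lceil2Kd_0\rceil$ for Theorem 2 and $D=\lceil K\min(s^2,\theta_{\min}^{-2})\rceil$ for Theorem 3.

In both cases $D\le Cn^\omega$ for an exponent $\omega$ with $\omega\le2\xi_{\min}$ and $\max(\xi,\omega)+2\xi_{\min}<1$. Hence $2\omega<1$ and $\omega+\xi<1$. Theorem 1 therefore applies, and $\Delta=o(\lambda_n)$ while $\lambda_n=o(\theta_{\min})$. We work on its event.

Suppose that the current set $S$ lies in $\mathcal N$, has fewer than $D$ elements and does not contain $\mathcal T$. Put $Q=\mathcal T_1$ if $\mathcal T_1\not\subset S$, and $Q=\mathcal T$ otherwise. By heredity, all terms of $Q\setminus S$ are candidates for iPFSM. By Lemma 3(i), one of them has $\hat g\ge c_0\theta_{\min}-\Delta$.

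Every candidate outside $\mathcal N$ is a main effect, so it has $\hat g\le2/n+\Delta$. The selected term thus lies in $\mathcal N$. Its population score is at least $\max_{b\in Q\setminus S}g(b|S)-2\Delta$, so the step is efficient for $Q$. By induction, this continues until $\mathcal T$ is covered or $D$ steps have been taken.

By Lemma 3(ii), iPFSM selects at most $K_0s$ main effects until it covers $\mathcal T_1$. During that time it can select at most $(K_0s)^2$ products. At most $K_0d_0\le2K_0s^2$ further steps cover $\mathcal T$.

On the other hand, every step has score at least $c_0\theta_{\min}/2$, and the squared scores sum to at most $EV_0^2$. So there are at most $C\theta_{\min}^{-2}$ steps. For large $K$, the smaller of the two bounds is below $D$. This proves Theorem 3.

The same induction applies to the first stage of iPFST, which covers $\mathcal T_1$ within $K_0s$ steps. Before then, the largest sample score exceeds $\lambda_n$. At that time all main effects have population score zero by (A4), so the threshold rule stops the stage. All second-stage candidates lie in $\mathcal N$, and the second-stage steps are efficient for $\mathcal T$. This proves Theorem 2.

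Likewise, the rule stops either algorithm exactly when $\mathcal T$ is first covered. For $a\in\hat S\supset\mathcal T$, we have $g(a|\hat S\setminus\{a\})=|\theta_a|\,v(a|\hat S\setminus\{a\})^{1/2}$. This is zero for inactive terms and at least $\sqrt{\tau_0}\,\theta_{\min}$ for active ones. Corollary 1 follows. ∎

### Proof of Theorem 4(a)

Let $\mu=\min(\xi_0,\xi_{\min})$, so that $\mu<1/4$ by (3). The case $\mu=0$ is trivial. Otherwise take Example 1 with $M=\lfloor n^\mu\rfloor$. It has $d_0=2M+2$ and $\theta_{\min}=1/(2M)$, and it is a well-conditioned Gaussian design satisfying (A1)–(A5). Theorem 1 with $\mathcal N=\mathcal P$ shows that $\hat g=g+o(1/M)$ during the first $M^2$ steps.

Suppose that $H$ is unselected and at most one pair $X_k^\pm$ is partly selected. In units of $1/M$, and up to $o(1)$, the scores are as follows.

- A member of an untouched pair has score $8/\sqrt5$.
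- The missing member of a partly selected pair has score $16/\sqrt5$.
- $H$ has score at most $1/\sqrt2$.
- Every available product has score at most $2$.

For the last statement, the blocks $\{X_k^\pm X_l^\pm\}$, $k\le l$, are mutually orthogonal after centering. The projection of $H^2$ on a block is $2x_kx_l/M$ if $k<l$, and $(x_k^2-1)/M$ if $k=l$.

The pairs therefore enter first, one at a time. Afterwards, each product in an untouched block with $k<l$ has score $8/5>1/\sqrt2$. So $H$ cannot enter until all $\binom M2$ such blocks have been touched. ∎

### Proof of Theorem 4(b)

Take Example 2 with
$$\tfrac12-\xi_{\min}<\mu<\min\{\xi_0,\ \tfrac14,\ 1-2\xi_{\min}\}.$$

**Step 1: the conditions hold.** We have $d_0=5M+6$ and $\theta_{\min}\asymp n^{\mu-1/2}$, so (A5) holds. It also holds with exponents $(\mu,\mu,\xi_{\min})$, which satisfy (6). The assertion about iPFST will therefore follow from Theorem 2.

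Each of $\phi,\psi$ is a product of two sub-Gaussian variables. Hence all covariates are uniformly sub-exponential. Since $\|\theta\|_1$ is bounded, (A1) follows. The $G_a$ are uniformly bounded functions on three points, which gives (A2).

The law of the covariates given $U$ is invariant under changing the signs of any one of the groups
$$\{\text{all }A\text{'s},H_2,K_2\},\qquad\{\text{all }B\text{'s},H_2,K_2\},\qquad\{H_1,H_2\},\qquad\{K_1,K_2\},$$
or of one noise covariate. Making all these changes sends $X$ to $-X$, which proves (A4). The same symmetries show that the cell terms, $H_1H_2$ and $K_1K_2$ have conditional mean zero given $U$, and that they are orthogonal to all remaining terms.

For (A3), call a centered vector *regular* if it has two properties, with uniform constants:

- its linear forms with unit coefficient vector are bounded in $L^4$;
- the standard deviation of any polynomial of degree at most two is comparable to the Euclidean norm of its nonconstant coefficients.

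A vector of independent standardized uniform and normal variables is regular. Regularity of $Z$ is preserved on appending $Z'=f(Z)+q$, where $f(Z)$ is centered and bounded in $L^4$ and $q$ is an independent standardized uniform variable. To see this, write a polynomial as $Q_2(Z)+Q_1(Z)Z'+bZ'^2$, with $Q_1$ affine. Hölder's inequality gives the upper bounds. The mean conditional variance given $Z$ is $E(Q_1+2bf)^2+b^2\operatorname{Var}(q^2)$. So the standard deviation controls $b$, then $Q_1$, and then, by the triangle inequality, the nonconstant part of $Q_2$.

A fixed invertible transformation replaces each quadruple $(A_k^1,A_k^2,A_k^+,A_k^-)$ by $(J_1x_k,J_1y_k,J_2z_k^+,J_2z_k^-)$. Given $U$, the resulting covariates that do not vanish form a regular vector, as we see by appending $H_2$ and $K_2$ last. Every monomial of degree at most two survives for at least one value of $U$. Averaging the conditional variances proves (A3), with constants depending only on $\alpha$.

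**Step 2: the path.** Put $\delta=L\sqrt{N/n}$. The quantities $\delta/\eta$, $\eta M$ and $\sqrt n\,\delta^2$ all tend to zero at polynomial rates, and $\theta_*\le\delta$. Theorem 1, with $\mathcal N=\mathcal P$ and $D=5N$, gives $\hat g=g+o(\eta)$. Removing $\theta_*K_1K_2$ from (8) changes population scores by $o(\eta)$, so we remove it in this step. The interaction signal is then $\eta\sum_\nu y_\nu+\eta Mh$.

Suppose that $H_1$ is unselected and the only selected products are cell terms. The cells are orthogonal, so the scores in a cell depend only on the selections in that cell. Direct projection gives the following limits as $\alpha\to0$, in units of $\alpha\eta$, for either sign $\sigma$.

| Selected in the cell | $A_k^1B_l$ | $A_k^2B_l$ | unselected $A_k^\pm B_l$ |
|---|---|---|---|
| nothing | $1$ | $1$ | $\sqrt2$ |
| $A_k^\sigma B_l$ | $2\sqrt2$ | $0$ | $\sqrt{2/3}$ |
| $A_k^\sigma B_l,\ A_k^1B_l$ | – | $\infty$ | $3$ |

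After $A_k^2B_l$ also enters, the selected terms span $x_\nu,y_\nu,z_\nu^\sigma$, and the fourth term has score zero. In the same units, $H_1$ has score $\sqrt{2/3}$, since it is uncorrelated with all other terms. If at most one cell is partly processed, $K_1K_2$ has score $O(\eta/M)$. All other available products, and all noise main effects, have score zero.

Fix $\alpha$ small enough to preserve the strict inequalities above, and take $C_1\ge2/c_0$. While an informative main effect other than $H_1$ is missing, the argument of Lemma 3(i) gives one such effect a score of at least $2\eta$. Cell terms have score at most $\eta$. Hence whp the path selects, in order:

1. all informative main effects except $H_1$;
2. the triple $A_k^{\sigma_\nu}B_l,\ A_k^1B_l,\ A_k^2B_l$ from each cell, one cell at a time, for some signs $\sigma_\nu$;
3. $H_1$, and then $H_1H_2$.

Let $S^*$ be the set reached after these $3N+5M+5$ steps by iPFSM run without the noise covariates. Whp the full path visits $S^*$.

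**Step 3: the signs follow the noise.** Apply Lemma 1 to the $V_a$, $\varepsilon$ and the three indicators. Whp, for $u,u'$ in the span of any $5N$ of these variables,
$$|\langle u,u'\rangle_n-Euu'|\le\delta\|u\|_{L^2}\|u'\|_{L^2}. \tag{13}$$
Here and below, population moments treat the coefficients as fixed. For spans of two variables, $\delta$ can be replaced by $L/\sqrt n$. By (13), if $u$ is orthogonal in $L^2$ to a subspace of such a span, then its sample projection on that subspace has norm at most $2\delta\|u\|_{L^2}$.

Number the cells in the order visited. Let $P_\nu$ be the sample projection on the indicators and the terms selected before cell $\nu$, with $P_0=0$. Put
$$d_\nu=z_\nu^+-z_\nu^-,\qquad\zeta_\nu=\sqrt n\,\langle d_\nu,\varepsilon\rangle_n.$$
Decompose $f\in\mathbb R^n$ into the orthogonal increments $(P_\nu-P_{\nu-1})f$ and a remainder. In these coordinates the map $f\mapsto(\langle d_\nu,P_\nu f\rangle_n)_\nu$ is block triangular. Its corner at $j$ has norm $O(\delta)$, because the $d_\nu$ with $\nu\ge j$ are orthogonal to each other and to all terms selected before cell $j$. Lemma 4, applied to $P_jf$, gives
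$$\sum_{\nu\le j}\langle d_\nu,P_\nu f\rangle_n^2\le L\delta^2\|P_jf\|_n^2\qquad\text{for all }f\text{ and }j. \tag{14}$$

Let $R=\varepsilon+\alpha\eta H_1+\eta Mh+\theta_*K_1K_2$. Then $(I-P_\nu)Y=(I-P_\nu)\big(R+\eta\sum_{\nu'\ge\nu}y_{\nu'}\big)$. Since $J_1J_2J_3=0$, the products of $d_\nu$ with $H_1$, $h$ and $y_{\nu'}$ vanish identically. Therefore
$$\langle d_\nu,(I-P_\nu)Y\rangle_n=\frac{\zeta_\nu}{\sqrt n}+\theta_*\langle d_\nu,K_1K_2\rangle_n-\langle d_\nu,P_\nu R\rangle_n-\eta\sum_{\nu'\ge\nu}\langle d_\nu,P_\nu y_{\nu'}\rangle_n. \tag{15}$$
As a vector indexed by $\nu$, each of the last three terms has Euclidean norm at most $L\delta^2$:

- For the first, use (13) and $E(d_\nu K_1K_2)=0$.
- For the second, use (14) and $\|P_NR\|_n=O(\delta)$.
- For the third, apply (14) to $f=\sum_{\nu'\ge j}t_{\nu'}y_{\nu'}$, for which $\|P_jf\|_n\le2\delta\|t\|$. It shows that every corner of the triangular matrix $(\langle d_\nu,P_\nu y_{\nu'}\rangle_n)_{\nu\le\nu'}$ has norm at most $L\delta^2$. Now use Lemma 4 again, with $\eta\sqrt N\le1$.

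When cell $\nu$ is entered, the two terms $A_k^\pm B_l$ have positive $\hat c$ of order $\eta$, and the difference of these two values is (15). Both terms have
$$\hat v=2+4\alpha^2+O(L/\sqrt n+\delta^2)=2+4\alpha^2+O(L/\sqrt n).$$
The selected sign therefore satisfies $\sigma_\nu\langle d_\nu,(I-P_\nu)Y\rangle_n\ge-L\eta/\sqrt n$. By (15), $\sigma_\nu\zeta_\nu\ge-e_\nu$ for a nonnegative vector $e$ with $\|e\|\le L(\eta M+\sqrt n\,\delta^2)=o(1)$. Hence
$$0\le M^{-1}\sum_\nu(|\zeta_\nu|-\sigma_\nu\zeta_\nu)\le2\|e\|=o(1).$$

Return to the original labels and condition on the covariates and the $U_i$. Then $\zeta$ is centered Gaussian. Whp its covariance has norm at most $3$ and diagonal entries $2+O(L/\sqrt n)$. So $M^{-1}\sum_\nu|\zeta_\nu|$ has conditional mean $2M/\sqrt\pi+o(1)$. Its conditional variance is at most $3$ by the Gaussian Poincaré inequality. We conclude that
$$M^{-1}\sum_\nu\sigma_\nu\zeta_\nu=2M/\sqrt\pi+O_P(1). \tag{16}$$

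**Step 4: cancellation.** The population residual of $K_1K_2$ on $S^*$ is
$$u_*=w+M^{-1}\sum_\nu z_\nu^{-\sigma_\nu}=w+\frac\psi2-\frac1{2M}\sum_\nu\sigma_\nu d_\nu,\qquad\|u_*\|_{L^2}^2=\frac{18}5.$$
Let $P$ be the sample projection on $S^*$ and the indicators. The residual vector is $r=(I-P)(\theta_*u_*+\varepsilon)$. If an informative candidate $a$ has population residual $u$, then (13) gives
$$\sqrt n\,\langle F_a,r\rangle_n=\sqrt n\,\theta_*E(uu_*)+\sqrt n\,\langle u,\varepsilon\rangle_n+O(\sqrt n\,\delta^2). \tag{17}$$

For $F_a=K_1K_2$, the first term on the right is $M/\sqrt\pi$, by the choice of $\theta_*$. By (16), the second is $-M/\sqrt\pi+O_P(1)$. The leading terms cancel, so (17) is $O_P(1)$.

For any other informative candidate, $u$ is either $V_a$ or one of the $z_\nu^\pm$. The first term in (17) is then at most $\sqrt n\,\theta_*/M=O(1)$. These are polynomially many fixed variables, so the second term is $O_P(\sqrt{\log n})$ uniformly.

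Finally, $r-\varepsilon$ is a combination of at most $5N$ of the variables in (13), with coefficient norm $O(\delta)$. Thus $\|r-\varepsilon\|_\infty\le LM\delta=o(1)$. Chebyshev's inequality and a union bound give $n^{-1}\sum_iX_{ij}\varepsilon_i^2=o_P(1)$ uniformly over the $5M+4$ informative covariates. The same then holds with $r$ in place of $\varepsilon$.

All hypotheses of Lemma 5 are satisfied. Since $K_1K_2$ is active and does not belong to $S^*$, (7) follows. ∎

### Proof of Theorem 4(c) and (d)

Part (c) is the standard Fano argument. Take $p=\lceil\exp(n^\xi)\rceil$ independent standard normal covariates, independent of $U$. Let $Y=n^{-\xi_{\min}}X_J+\varepsilon$, with $J$ uniform on $\{1,\dots,p\}$. For each $J$, the Kullback–Leibler divergence of the sample from the model $Y=\varepsilon$ is $n^{1-2\xi_{\min}}/2$. Under that null model, a list of $n$ terms contains $J$ with probability at most $n/p$. By the data processing inequality, the average probability of success is at most
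$$\frac{n^{1-2\xi_{\min}}/2+\log2}{\log(p/n)}\to0.$$
Some value of $J$ does no better than the average.

For (d), take Example 3. The covariates are independent and $1,X_1,X_1^2$ are linearly independent, so (A3) holds. Conditions (A1), (A2) and (A5) are immediate. Since $EX_1Y=0$, we have $\sqrt n\,\langle X_1,(I-W)Y\rangle_n=O_P(1)$. Lemma 5 applies with $S^*=\varnothing$ and gives (7). ∎
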